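# Rounding Train Scheduling Polytopes on Multiple-Track Sections

Claude

*Autonomous unpublished manuscript*

Barah, Seifi, and Ostrowski showed that the linear relaxation of single-track train scheduling is integer-optimal when every departure window is shorter than the travel time. We ask what this condition yields on a section with $c\ge2$ tracks, and we measure the answer in additional tracks. Every fractional solution rounds to a timetable on $2c-1$ tracks, whereas finding one on $2c-2$ tracks is NP-hard. With $K\ge 2c-1$ tracks, rounding multiplies the delay cost by at most $(K-1)/(K-c)$, which is optimal under the Unique Games Conjecture. If the trains on each section share a travel time, then $\lceil(9c-5)/4\rceil$ tracks suffice to match the relaxation for every linear objective, and for $c\ge3$ no smaller number does. With $r\ge2$ travel times per section, the exact number is $(r+1)c-1$. If windows on multiple-track sections may exceed travel times by a fixed percentage, no constant number of tracks can be guaranteed in polynomial time unless P = NP. Our lower bounds use lines that also contain single-track sections, which are never widened.

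*Key words:* Non-periodic Train Scheduling Problem, Multiple-Track Sections, Rounding, Resource Augmentation

---

## 1. Introduction

Many railway networks combine single-track sections with sections on which several trains can run at once. On a single track, short departure windows settle the order of the trains, and only their timing remains to be chosen. On parallel tracks, one must still decide which trains overlap. It is therefore unclear whether methods built on short windows remain useful once a second track is laid.

Time-indexed models of train scheduling were developed by Brännlund et al. (1998) and Caprara et al. (2002), among others. Such models are integral when they contain only precedence constraints. Möhring et al. (2001) survey this fact, and Bärmann et al. (2018) study a more general structure. Barah et al. (2019) proved integer optimality for single-track networks whose windows are shorter than the travel times. They then cut longer windows into short pieces, so that binary variables are needed only to select a piece.

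An isolated section with several tracks is a set of parallel machines. Chuzhoy et al. (2004) gave an $O(\sqrt{\log n/\log\log n})$-approximation for the number of machines needed by $n$ jobs with arbitrary windows. Cieliebak et al. (2004) showed that this problem is NP-hard even for short windows. For short windows and a fixed number of machines, van Bevern et al. (2017) gave a pseudo-polynomial algorithm. These results do not cover sections coupled by train routes.

In this paper, we keep the window condition of Barah et al. (2019), replace the right-hand side of their occupancy constraints by $c\ge 2$, and ask how many tracks are needed to turn a fractional solution into a timetable. To our knowledge, this question is new. It has three answers.

- A timetable can be found on $2c-1$ tracks, and $2c-2$ is NP-hard (Theorems 1 and 4).
- On $K\ge2c-1$ tracks, the lost profit grows by a factor of at most $(K-1)/(K-c)$ if waiting is free. With waiting penalties and $K\ge 2c$, the factor is $(K-1)/(K-2c+1)$. Both are optimal under the Unique Games Conjecture (Theorems 1 and 5).
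- The number of tracks needed to lose nothing against the relaxation is determined exactly by $c$ and the number of distinct travel times per section. For equal travel times it is about $9c/4$ (Theorems 2 and 3).

The upper bounds hold on any network. The lower bounds hold on lines that mix $c$-track sections with single-track sections, which stay single-track.

Our rounding rule is the familiar $\alpha$-point rule (Phillips et al. 1998), and trade-offs from threshold rounding appear in Skutella (1998). The threshold $2c-1$ parallels the one that Austrin et al. (2017) found for promise satisfiability, and Theorem 4 follows their method. Our contribution is the analysis of track loads and the matching constructions.

Section 2 states the model. Section 3 proves the polyhedral results and applies them to long windows. Section 4 gives limits for all polynomial-time algorithms, and Section 5 concludes.

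## 2. The Basic Model

We use the model of Barah et al. (2019), with the dwell variables and artificial stations eliminated. Routes and travel times are fixed. A *run* is the passage of one train over one section. We write $j\to j'$ if $j'$ is the next run of the same train. Table 1 lists the data, which are integers.

**Table 1** The sets and parameters.

| Symbol | Description |
|---|---|
| $J_e$ | Runs on section $e$, in either direction |
| $c_e$ | Number of interchangeable tracks of section $e$ |
| $\epsilon_j$ | Travel time of run $j$ |
| $D_j$ | Minimum dwell time after run $j$ |
| $[\underline T_j,\overline T_j]$ | Departure window of run $j$ |

The variable $x_{j,t}$ indicates that run $j$ departs in period $t$, and it is zero outside the window. Put
$$F_j(t)=\sum_{t'\le t}x_{j,t'},\qquad y_j(t)=F_j(t)-F_j(t-\epsilon_j).$$
Thus $y_j(t)$ indicates that run $j$ is on its section in period $t$. The polytope $P_{LP}$ is defined by
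$$x\ge0,\qquad \sum_t x_{j,t}=1\qquad\forall j,\tag{1}$$
$$w_{j',t}:=F_j(t-\epsilon_j-D_j)-F_{j'}(t)\ge0\qquad\forall j\to j',\ \forall t,\tag{2}$$
$$\sum_{j\in J_e}y_j(t)\le c_e\qquad\forall e,\ \forall t.\tag{3}$$
Here $w_{j',t}$ indicates waiting before run $j'$. A *timetable* is an integer solution of (1)–(2). Its *load* on $e$ is the maximum over $t$ of the left side of (3). Since runs occupy intervals of time, the load is the number of tracks needed.

We minimize the *loss*
$$L(x)=\sum_{j,t}g_{j,t}x_{j,t}+\sum_{j',t}\mu_{j',t}w_{j',t},$$
where $g_{j,t}$ is the profit forgone by departing at $t$ and $\mu_{j',t}$ is a waiting penalty. This is equivalent to maximizing profit, but all ratios below refer to the loss. Running times are measured against the size of (1)–(3), so periods are counted in unary.

For $c\ge2$, a *$c$-instance* has $c_e\in\{1,c\}$ for all $e$. A *$K$-timetable* for it has load at most one on single-track sections and at most $K$ on the others.

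## 3. Polyhedral Study of the Model

We use the two conditions of Barah et al. (2019), with the second written in terms of loss.

**Condition 1** $\overline T_j-\underline T_j<\epsilon_j$ for every run $j$.

**Condition 2** $g\ge0$, $\mu\ge0$, and $g_{j,t}$ is nondecreasing in $t$.

To see what changes with a second track, take three runs of travel time two on a double-track section. Two may depart in period $0$ or $1$, and the third in period $-2$ or $-1$. Condition 1 holds. However, (3) now requires that one of the first two is late *or* the third is early, which is not a precedence constraint.

**THEOREM 1.** *Assume Conditions 1 and 2. Given $x\in P_{LP}$ and $0<\alpha\le1/2$, one can find in polynomial time a timetable with load at most $1+\lceil (c_e-1)/\alpha\rceil$ on each section $e$. Its loss is at most $L(x)/(1-\alpha)$ if $\mu=0$, and at most $L(x)/(1-2\alpha)$ if $\alpha<1/2$.*

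The choice $\alpha=1/2$ gives $2c_e-1$ tracks. For a $c$-instance and $K\ge2c-1$, the choice $\alpha=(c-1)/(K-1)$ gives a $K$-timetable with the factors stated in Section 1.

*Proof of Theorem 1.* For $\theta\in(0,1)$, let $x(\theta)$ dispatch each run $j$ in the first period $t$ with $F_j(t)\ge\theta$. By (2), this is a timetable. Departure times are nondecreasing in $\theta$, only polynomially many timetables arise, and
$$x=\int_0^1x(\theta)\,d\theta.\tag{4}$$
Run $j$ is present in period $t$ of $x(\theta)$ exactly when $F_j(t-\epsilon_j)<\theta\le F_j(t)$.

Condition 1 gives
$$y_j(s)=F_j(s)\ \text{ for } s\le\overline T_j,\qquad y_j(s)=1-F_j(s-\epsilon_j)\ \text{ for } s\ge\overline T_j.\tag{5}$$
Hence $y_j$ is nondecreasing up to $\overline T_j$, equals one there, and is nonincreasing afterward.

Fix a section with $c\ge1$ tracks and a period $t$ in which $N\ge1$ of its runs are present in $x(\theta)$. Let $J^+$ contain those with $\overline T_j\ge t$, and let $J^-$ contain the others. By (5),
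$$y_j(t)\ge\theta\quad(j\in J^+),\qquad y_j(t)>1-\theta\quad(j\in J^-).\tag{6}$$

CLAIM 1. *If $\alpha\le\theta\le1-\alpha$, then $N\le1+\lceil(c-1)/\alpha\rceil$.*

If both sets are nonempty, (3) and (6) give $c>\theta+(1-\theta)+(N-2)\alpha$. Otherwise, consider the period $\overline T_j$ nearest to $t$ among the present runs. In that period one run contributes one to (3), and every other present run contributes at least as much as at $t$. Thus $c\ge1+(N-1)\alpha$. Either inequality proves the claim.

Return the timetable of least loss among the $x(\theta)$ with $\alpha\le\theta\le1-\alpha$. Losses are nonnegative and $L$ is linear, so (4) gives the factor $1/(1-2\alpha)$. If $\mu=0$, then $L(x(\theta))$ is nondecreasing in $\theta$, and $L(x)\ge(1-\alpha)L(x(\alpha))$. $\square$

To lose nothing, we use all the timetables in (4). Their loads depend on how many different travel times occur. Define
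$$\kappa_r(c)=\begin{cases}1&\text{if } c=1,\\ \lceil(9c-5)/4\rceil&\text{if } r=1\text{ and } c\ge3,\\ (r+1)c-1&\text{otherwise.}\end{cases}$$

**THEOREM 2.** *Assume Condition 1. Let $x\in P_{LP}$, and let the runs on each section $e$ have at most $r_e$ distinct travel times.*

*(a) The point $x$ is a convex combination of timetables with load at most $\kappa_{r_e}(c_e)$ on each section $e$.*

*(b) Suppose also that Condition 2 holds, $\mu=0$, and $r_e=1$ whenever $c_e\ge2$. Then some timetable has loss at most $L(x)$ and load at most $2c_e-1$ on each section $e$.*

*These timetables can be found in polynomial time.*

When every $c_e=1$, part (a) says that $P_{LP}$ is an integer polytope, as Barah et al. (2019) suspected. That case can also be deduced from the results surveyed by Möhring et al. (2001).

*Proof of Theorem 2.* Keep the notation above, and write $r=r_e$. Claim 1 with $\alpha=\min(\theta,1-\theta)$ handles $c=1$, so let $c\ge2$.

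For (a), equation (4) lets us ignore the finitely many $\theta$ that are values of some $F_j$. Both inequalities in (6) are then strict. Reversing time on the section preserves (3) and Condition 1 and exchanges $\theta$ with $1-\theta$. We may therefore assume $\theta\le1/2$.

We will add up the constraints (3) of several periods. Let $p_1<\dots<p_q$, with $0\le q\le r$, be the travel times occurring in $J^+$. Define
$$s_0=t,\qquad s_i=\max\{\overline T_j: j\in J^+,\ \epsilon_j\le p_i\}\quad(1\le i\le q).$$
A present run has $\underline T_j\le t$, so $t\le s_i\le t+p_i$. Put
$$\gamma=\frac{1-2\theta}{1-\theta}\in[0,1),\qquad\lambda_i=\frac{\gamma^i}{1-\theta}.$$
Then $\lambda_0=2-\gamma$ and $\theta\lambda_0=1-\gamma$. The *score* of run $j$ is $\sum_{i=0}^q\lambda_iy_j(s_i)$.

CLAIM 2. *Every present run has score greater than one.*

For $j\in J^-$, this follows from (6). Let $j\in J^+$, with $\epsilon_j=p_i$ and $f=F_j(t)>\theta$. By (5), $y_j(s)\ge f$ for $t\le s\le\overline T_j$, and $y_j(s)\ge1-f$ for $\overline T_j\le s\le t+p_i$. The score is therefore at least
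$$\varphi(f)=\lambda_0f+(\lambda_1+\dots+\lambda_{i-1})\min(f,1-f)+\lambda_i(1-f).$$
This function is concave, with $\varphi(\theta)=(1-\gamma^i)+\gamma^i=1$ and $\varphi(1)=\lambda_0>1$. The claim follows.

By (3), the scores sum to at most $c\Lambda$, where
$$\Lambda=\sum_{i=0}^r\lambda_i=2+\gamma+\dots+\gamma^r-\gamma^{r+1}.$$
If $r\ge2$, then $\gamma^{r-1}+\gamma^r(1-\gamma)\le\gamma+(1-\gamma)=1$. Hence $\Lambda\le r+1$ and $N\le(r+1)c-1$.

Now let $r=1$. If $J^+$ is empty, (6) gives $N\le2c-1\le\kappa_1(c)$. Otherwise, choose $j^*\in J^+$ with $\overline T_{j^*}=s_1$. Since $y_{j^*}(s_1)=1$, its score exceeds $\theta\lambda_0+\lambda_1=\Lambda-1$. Thus $c\Lambda>(N-1)+(\Lambda-1)$. As $\Lambda=2+\gamma-\gamma^2\le9/4$, we obtain
$$N<2+\tfrac94(c-1),\qquad\text{that is,}\qquad N\le\lceil(9c-5)/4\rceil.$$

It remains to exclude $N=4$ when $r=1$ and $c=2$. Let $v=|J^-|$. If $v\ge2$, the left side of (3) at $t$ exceeds $2(1-\theta)+2\theta=2$. If $v\le1$, constraint (3) at $s_1$ shows that the $3-v$ runs of $J^+\setminus\{j^*\}$ satisfy $\sum(1-F_j(t))\le1$. The left side of (3) at $t$ then exceeds $(2-v)+\theta+v(1-\theta)\ge2$. Both cases are impossible.

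For (b), take $\theta$ below every positive value of every $F_j$. Each run then departs at the earliest time in its support, so the loss is at most $L(x)$. Runs in $J^-$ have $y_j(t)=1$, so $N\le c$ if $J^+$ is empty. Otherwise, every present run has $y_j(t)+y_j(s_1)\ge1$, with strict inequality for $j^*$. Hence $N<2c$. $\square$

### 3.1. Decomposing Instances with Long Windows

For arbitrary windows, follow Barah et al. (2019) and partition the window of each run $j$ into intervals $I$ of at most $\epsilon_j$ periods. The *extended formulation* minimizes $L$ subject to (1)–(3) and
$$z_{j,I}=\sum_{t\in I}x_{j,t}\in\{0,1\}.$$
It has no variables that assign trains to tracks.

**COROLLARY 1.** *If $x$ is feasible for the extended formulation, Theorems 1 and 2 hold without Condition 1. If $x$ is optimal, then $L(x)$ is at most the loss of every timetable satisfying (3).*

*Proof of Corollary 1.* Shrinking each window to its selected interval keeps $x$ feasible, preserves Condition 2, and establishes Condition 1. Every timetable satisfying (3) is feasible for the extended formulation. $\square$

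### 3.2. Tightness of the Track Counts

Our lower bounds share one construction. A *system* has four ingredients.

- **Variables.** Each variable $\delta$ ranges over an interval of integers, its domain, that contains $0$ or $1$. A constant is a variable with one value.
- **Links.** These are constraints $\delta\le\delta'+b$, with $b\ge0$ an integer.
- **Meetings.** A meeting is a list of entries $(\delta,o,p)$, in which variables may repeat. Such an entry has *length* $p$ and covers the $p$ periods starting at $o+\delta$. It is *short* if the domain of $\delta$ has at most $p$ values.
- **Cost.** This is a nonnegative combination of *delay terms* $[\delta>0]$ and *waiting terms* $[\delta\le0<\delta']$, where brackets denote indicators.

An *assignment* gives the variables values that obey the domains and links. Its *load* is the largest number of entries of one meeting that cover one period. Let $\bar p$ be the largest size of a domain, or of the smallest interval containing both domains of a waiting term.

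**LEMMA 1.** *From a system with times written in unary, and $c\ge2$, one can build in polynomial time a $c$-instance on a line with the following properties.*

*(i) Condition 2 holds, and $\mu=0$ if there are no waiting terms. Condition 1 holds except for runs that represent entries that are not short. The travel times on a section are among $\bar p$ and the lengths in one meeting.*

*(ii) For each $K\ge1$, the least loss of a $K$-timetable equals the least cost of an assignment of load at most $K$. One exists if and only if the other does.*

*(iii) Suppose a random assignment covers each period of each meeting at most $c$ times in expectation. Then some point of $P_{LP}$ has loss equal to its expected cost.*

*Proof of Lemma 1.* Delete links from a variable to itself. By adding copies linked in both directions, we may assume that no variable repeats within a meeting. Create one train for each variable. For each waiting term, create an auxiliary train whose domain is the smallest interval containing the two domains.

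All trains traverse the whole line. On the $n$th section, each has a nominal departure time $nM+o$, where the offset $o$ is specified below and $M$ is large but polynomially bounded. Its window is this nominal time plus its domain. Call the actual departure time minus the nominal time the *shift*. Choose dwell times that exactly fill the gaps between nominal runs. Then (2) says precisely that each train's shift is nondecreasing along the line.

A meeting becomes a $c$-track section with the offsets and lengths of its entries. A link $\delta\le\delta'+b$ becomes a single-track section on which the two trains have travel time $\bar p$ and offsets $0$ and $\bar p+b$. The first train clears this section before the second enters exactly when their shifts obey the link. The reverse order is impossible, since all shifts lie in $[1-\bar p,\bar p]$. On every section, the remaining trains get travel time $\bar p$ and offsets so far apart that they meet no other train.

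A *round* consists of one section for each link and each meeting. The line contains more rounds than the total size of all domains. For each waiting term $[\delta\le0<\delta']$, add one link section before the rounds and one after them. The first bounds the auxiliary train's shift above by that of $\delta$. The second bounds it below by that of $\delta'$.

Charge delay terms through $g$ on the last section. At each intermediate station, charge an auxiliary train the weight of its term for waiting in its nominal departure period. It pays, once, exactly when its first shift is at most zero and its last shift is positive. Property (i) is now immediate.

An assignment gives a timetable of the same cost and meeting loads. The variable trains keep constant shifts. An auxiliary train has shift $\min(\delta,\delta')$ before the rounds and $\delta'$ from then on. Averaging these timetables proves (iii).

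Conversely, take a $K$-timetable. Since shifts never decrease, there is a round in which no shift changes. (Bodlaender and Fellows (1995) use a similar repetition argument.) The shifts in this round form an assignment of load at most $K$. If a variable is positive in this assignment, its last shift is positive. If $\delta\le0<\delta'$ in a waiting term, the auxiliary shift starts at or below zero and ends above zero. The timetable therefore pays for every term that the assignment pays for, which proves (ii). $\square$

**THEOREM 3.** *For all $r\ge1$ and $c\ge2$, there is a $c$-instance on a line in which the minimum loss over $P_{LP}$ is smaller than the loss of every $(\kappa_r(c)-1)$-timetable. It satisfies Conditions 1 and 2 and has at most $r$ travel times per section. For $r\ge2$, it has $\mu=0$.*

*Proof of Theorem 3.* Put $N=\kappa_r(c)$. We give a system with integer costs and one meeting of $N$ short entries, such that every assignment of cost zero makes all entries cover period $0$. We also give a random assignment, with rational probabilities, that satisfies the hypothesis of Lemma 1(iii) and has expected cost below one. In both cases below, $\bar p$ is a length in the meeting. The theorem then follows from Lemma 1.

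*Case 1: $r=1$ and $c\ge3$.* Put
$$n=c-1,\quad m=\lfloor3n/2\rfloor,\quad u=m+1,\quad v=N-u,\quad\theta=1-n/m\in(0,1/3].$$
Since $N=\lceil9n/4\rceil+1$, we have $1\le v\le(3n+5)/4\le c$. Moreover,
$$(N-2)n\le\frac{9n^2-n}{4}<\frac{9n^2-1}{4}\le m(3n-m),$$
so
$$u\theta+v(1-\theta)=1+m-2n+\frac{(N-2)n}{m}<c.\tag{7}$$

Take variables $a\in[0,u]$ and $b\in[1-u,1]$, and let $p=u+1$. The meeting has the entries $(a,-i,p)$ for $0\le i<u$, together with $v$ entries $(b,-p,p)$. The cost is $[a>0]+[b\le0<1]$. Cost zero forces $a=0$ and $b=1$, and then all entries cover period $0$.

Let $a=0$ with probability $\theta$, and $a=u$ otherwise. Let $b=1$ with probability $1-\theta+\eta$, and $b=1-u$ otherwise, where $\eta>0$ is small. The expected cost is $1-\eta$.

Periods up to $-u$ are covered at most $v\le c$ times. Periods in $(-u,0]$ are covered at most $u\theta+v(1-\theta+\eta)\le c$ times in expectation, by (7). Positive periods are covered only by entries of $a$. The two positions of such an entry share exactly one period, and that period differs between entries. The expected coverage is thus at most $1+m(1-\theta)=c$.

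*Case 2: $N=(r+1)c-1$.* Put $p_i=3^ic$, and take variables $a_i\in[0,p_i-1]$ with links $a_1\le\dots\le a_r$. The meeting has the entries $(a_i,-h,p_i)$ for $1\le i\le r$ and $0\le h<c$, together with $c-1$ constant entries $(0,1-p_1,p_1)$. The cost is $[a_r>0]$. Cost zero forces every $a_i=0$, and then all entries cover period $0$.

Put $\eta=1/(2c)$ and draw $\xi$ uniformly from $(0,1)$. Let $a_i=0$ if $\xi<\eta^i$, and $a_i=p_i-1$ otherwise. The links hold, and the expected cost is $1-\eta^r$. A period $s\le0$ has expected coverage at most $c-1+c\sum_i\eta^i\le c$.

For $1\le s\le2p_r-2$, let $i$ be the least index with $s\le2p_i-2$. Entries of smaller index cannot cover $s$. Entries of larger index cover it only when their variable is zero, since $p_{i+1}-c>2p_i-2$. At most one entry of index $i$ covers $s$ in both positions. The expected coverage is therefore at most
$$1+(c-1)(1-\eta^i)+\frac{c\,\eta^i}{2c-1}\le c.$$
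Later periods are never covered. $\square$

For example, let $c=3$ and let travel times be equal on each section. Five tracks always recover the value of the relaxation when waiting is free. With waiting penalties, six are sufficient and sometimes necessary.

### 3.3. Extensions to the Model

*Station Capacities:*

A stop between runs $j\to j'$ occupies a platform to the extent $F_j(t-\epsilon_j)-F_{j'}(t)$. Suppose every stop at a station satisfies $\overline T_j+\epsilon_j<\underline T_{j'}$. The occupancy then equals $F_j(t-\epsilon_j)$ up to period $\overline T_j+\epsilon_j$, and $1-F_{j'}(t)$ from that period on. This is the property used in Claim 1, so Theorem 1 also applies to the platforms of that station.

*Connections and Maximum Waiting Times:*

A requirement that run $j'$ depart at least $b$ periods after run $j$ can be written as $F_{j'}(t)\le F_j(t-b)$ for all $t$. Here $b$ may be negative, and the runs may belong to different trains. Every $x(\theta)$ inherits these constraints, so Theorems 1 and 2 remain valid.

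## 4. Computational Complexity

We now show that stronger formulations, or other polynomial-time methods, face the same limits. All instances in this section are lines obtained from Lemma 1.

A *label cover* instance consists of a bipartite graph with sides $U$ and $V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For each $\eta>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\eta$ can be (Arora et al. 1998, Raz 1998).

**THEOREM 4.** *For each fixed $c\ge2$, it is NP-hard to distinguish $c$-instances that have a $c$-timetable from those that have no $(2c-2)$-timetable. This holds even when all travel times are two and all windows contain at most two periods, so that Condition 1 holds.*

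*Proof of Theorem 4.* For each vertex $u\in U\cup V$ of a label cover instance and each $X\subseteq\Sigma$, take a variable $\delta(u,X)\in\{0,1\}$. Fix $\delta(u,\emptyset)=0$ and $\delta(u,\Sigma)=1$. For each edge $uv$, add the link $\delta(u,X)\le\delta(v,Y)$ whenever $\pi_{uv}(X)\subseteq Y$.

Put $E_1(u,X)=(\delta(u,X),-2,2)$ and $E_0(u,X)=(\delta(u,X),0,2)$. The entry $E_b$ covers period $0$ exactly when its variable equals $b$. No other period can be covered by entries of both types. For each vertex $u$, each $X$, and each partition of $X$ into nonempty sets $Z_1,\dots,Z_c$, form two meetings:

- $c-1$ copies of $E_1(u,X)$, together with the $c$ entries $E_0(u,X\setminus Z_i)$;
- $c-1$ copies of $E_0(u,\Sigma\setminus X)$, together with the $c$ entries $E_1(u,(\Sigma\setminus X)\cup Z_i)$.

If $\ell$ satisfies every edge, put $\delta(u,X)=[\ell(u)\in X]$. The links hold. In either meeting, period $0$ is covered $(c-1)+1$ times if $\ell(u)\in X$, and $0+c$ times otherwise. The load is at most $c$.

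Conversely, take an assignment of load at most $2c-2$. For $u\in U$, choose an inclusion-minimal $A_u$ with $\delta(u,A_u)=1$. For $v\in V$, choose an inclusion-minimal $B_v$ with $\delta(v,\Sigma\setminus B_v)=0$. These sets are nonempty. Each has fewer than $c$ elements, since otherwise minimality would give a meeting of load $2c-1$.

For each edge $uv$, the set $\pi_{uv}(A_u)$ meets $B_v$. Otherwise a link would require $\delta(u,A_u)\le\delta(v,\Sigma\setminus B_v)$, that is, $1\le0$. Uniformly random labels from these sets therefore satisfy an expected fraction at least $(c-1)^{-2}$ of the edges. Choose $\eta$ below this number. $\square$

For a fixed $c$, a *$(K,R)$-algorithm* takes a $c$-instance that satisfies Conditions 1 and 2 and has a $c$-timetable. In polynomial time, it returns a $K$-timetable whose loss is at most $R$ times the least loss of a $c$-timetable.

**THEOREM 5.** *Assume the Unique Games Conjecture (Khot 2002) and P $\ne$ NP. Fix $c\ge2$ and $K\ge2c-1$.*

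*(a) There is no $(K,R)$-algorithm for any constant $R<(K-1)/(K-c)$, even for instances with $\mu=0$.*

*(b) With waiting penalties, there is no $(K,R)$-algorithm for any constant $R<(K-1)/(K-2c+1)$. This bound is read as infinity when $K=2c-1$.*

*Proof of Theorem 5.* Under the conjecture, Bansal and Khot (2010) prove that, for every $k\ge2$ and $\eta>0$, the following cases of a $k$-uniform hypergraph are NP-hard to distinguish.

- **Yes:** there are disjoint vertex sets $V_1,\dots,V_k$, each containing at least a fraction $(1-\eta)/k$ of the vertices and meeting every edge at most once.
- **No:** every vertex cover contains at least a fraction $1-\eta$ of the vertices.

Put $k=K-1$ and $\alpha=(c-1)/k$, and let $k'$ be a large constant. Apply the reductions for $k$ and for $k'$ to the same instance of an NP-complete problem. We obtain a $k$-uniform hypergraph $G$ and a $k'$-uniform hypergraph $G'$ that are in the same case.

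For each pair $(v,v')$ of vertices of $G$ and $G'$, take variables $a_i(v,v')\in[0,3^i]$, for $1\le i\le k$, with links $a_1\le\dots\le a_k$. The cost is the average of $[a_k(v,v')>0]$ over all pairs. For each edge $e'=(v'_1,\dots,v'_{k'})$ of $G'$, take binary variables $b_0(e'),\dots,b_{k'}(e')$, with the first fixed to $0$ and the last to $1$. For each edge $(v_1,\dots,v_k)$ of $G$, each $e'$, and each $1\le h\le k'$, form a meeting of the $K+1$ short entries
$$(b_{h-1}(e'),0,2),\qquad(b_h(e'),-2,2),\qquad(a_i(v_i,v'_h),0,3^i+1)\quad(1\le i\le k).$$

In the Yes case, the complement of $k'-1$ of the sets given for $G'$ is a vertex cover $C'$ of $G'$. It contains at most a fraction $1/k'+\eta$ of the vertices. For each $e'$, choose $h(e')$ with $v'_{h(e')}\in C'$, and put $b_h(e')=[h\ge h(e')]$. Put $a_i(v,v')=0$ if $v\in V_1\cup\dots\cup V_{c-1}$ and $v'\notin C'$. Otherwise put $a_i(v,v')=3^i$.

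We check that the load is at most $c$. A negative period is covered at most once. Period $0$ is covered twice if $h=h(e')$, and at most $1+(c-1)$ times otherwise. A positive period is covered by at most $c-1$ entries with $a_i=0$. It is covered by at most one other entry, because the intervals $[0,2]$ and $[3^i,2\cdot3^i]$ are pairwise disjoint. The cost is at most $1-\beta$, where
$$\beta=\alpha(1-\eta)(1-1/k'-\eta).$$

In the No case, take an assignment of load at most $K$. Each $e'$ has an index $h$ with $b_{h-1}(e')=0$ and $b_h(e')=1$. The corresponding vertices $v'_h$ form a vertex cover of $G'$. For each vertex $v'$ of this cover, the set $\{v:a_k(v,v')>0\}$ is a vertex cover of $G$. Otherwise all $K+1$ entries of some meeting would cover period $0$. The cost is thus at least $(1-\eta)^2$.

A $(K,R)$-algorithm distinguishes the two cases whenever $R(1-\beta)<(1-\eta)^2$. As $\eta\to0$ and $k'\to\infty$, this covers every $R<1/(1-\alpha)$, which proves (a).

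For (b), add a second copy of the system and reflect it. That is, replace each variable $\delta$ of the copy by $\tilde\delta=1-\delta$, reverse its links, and replace each entry $(\delta,o,p)$ by $(\tilde\delta,-o-p,p)$. This reverses time in each meeting and preserves loads. Let the cost be the average of the waiting terms
$$[\tilde a_k(v,v')\le0<a_k(v,v')].$$
A pair is now charged exactly when both copies would have charged it in (a).

In the Yes case, use $V_c,\dots,V_{2c-2}$ for the second copy, which is possible since $2c-2\le k$. The two copies leave disjoint sets of pairs uncharged, so the cost is at most $1-2\beta$. In the No case, the cost is at least $2(1-\eta)^2-1$. The ratio tends to $1/(1-2\alpha)$. $\square$

Theorem 3 compares timetables with one particular relaxation. For large $c$, its leading constants limit every polynomial-time algorithm, assuming only P $\ne$ NP.

**THEOREM 6.** *Assume P $\ne$ NP. Let $r=1$ and $1\le\sigma<9/4$, or let $r\ge2$ and $1\le\sigma<r+1$. For every sufficiently large fixed $c$, there is no $(\lfloor\sigma c\rfloor,1)$-algorithm for instances with at most $r$ travel times per section.*

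*Proof of Theorem 6.* Choose $c_0\ge2$ with $N=\kappa_r(c_0)>\sigma c_0$, and take the system constructed for $r$ and $c_0$ in Theorem 3. Its random assignment is uniform on a list of $k\ge2$ assignments, with repetitions allowed. Write their mean cost as $1-\beta$, where $\beta>0$. Let $Q$ be the largest integer with $(Q-1)kc_0+kN\le c$. For large $c$, we have $Q\ge2$ and $QkN>\sigma c$.

Guruswami and Lee (2018) prove that, for all $Q,k\ge2$ and $\beta>0$, the following cases of a $Qk$-uniform hypergraph are NP-hard to distinguish.

- **Yes:** some $k$-coloring uses every color at least $Q-1$ times on every edge.
- **No:** every set containing at least a fraction $\beta$ of the vertices contains an edge.

Give each vertex a copy of the variables and links of the system, and average the costs. For each edge, combine the entries of its $Qk$ copies into one meeting.

In the Yes case, give the vertices of color $i$ the $i$th assignment. An edge consists of $Q-1$ complete sets of colors and $k$ further vertices, so the load is at most $(Q-1)kc_0+kN\le c$. Averaging over cyclic permutations of the colors gives such an assignment of cost at most $1-\beta$.

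In the No case, an assignment of cost at most $1-\beta$ has cost zero on at least a fraction $\beta$ of the copies. These contain an edge, whose meeting has load $QkN>\sigma c$. $\square$

Finally, the length of the windows in Condition 1 cannot be increased by any fixed factor.

**THEOREM 7.** *Fix $K\ge c\ge2$ and $\zeta>0$. Keep Condition 1 on single-track sections, and require only $\overline T_j-\underline T_j\le(1+\zeta)\epsilon_j$ on the others. It is NP-hard to distinguish such $c$-instances that have a $c$-timetable from those that have no $K$-timetable.*

*Proof of Theorem 7.* Take a label cover instance with $\Sigma=\{1,\dots,q\}$. Choose an integer $n\ge2$ with $n/(n-1)\le1+\zeta$, and put $h_i=(2n)^i$. For $0\le i\le K$, $u\in U$, and $a\in\Sigma$, take a variable $\delta_i(u,a)\in[-nh_i,nh_i]$. Restrict the domains so that $\delta_i(u,1)\le0\le\delta_i(u,q)$, and add the links
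$$\delta_i(u,a+1)\le\delta_i(u,a)+nh_i.$$
The entry of $\delta_i(u,a)$ covers the periods within distance $(n-1)h_i$ of its value, so it meets the stated window bound.

For each $v\in V$, consider every sequence $(u_0,a_0),\dots,(u_K,a_K)$ in which the $u_i$ are neighbors of $v$ and the labels $\pi_{u_iv}(a_i)$ are distinct. For each such sequence, form a meeting from the entries of the variables $\delta_i(u_i,a_i)$.

If $\ell$ satisfies all edges, put $\delta_i(u,a)=nh_i\operatorname{sign}(a-\ell(u))$. In each meeting, at most one variable is zero. The other entries lie in the disjoint sets $\{t:h_i\le|t|<h_{i+1}\}$. The load is at most two.

Conversely, take an assignment of load at most $K$. Let $\ell_i(u)$ be the first $a$ with $\delta_i(u,a)\ge-(n-1)h_i$. By the domains and links, this $a$ exists and $\delta_i(u,a)<h_i$. Its entry therefore covers period $0$.

Let $S_i(v)$ be the set of labels $\pi_{uv}(\ell_i(u))$ over the neighbors $u$ of $v$. For each $v$, some $S_i(v)$ has at most $K$ elements. Otherwise we could choose distinct representatives greedily and obtain a meeting of load $K+1$. One index $i$ has this property for a set of vertices $v$ incident with at least a fraction $1/(K+1)$ of the edges. Label $U$ by $\ell_i$, and label these vertices $v$ randomly from $S_i(v)$. The expected fraction of satisfied edges is at least $1/(K(K+1))$. Choose the label cover parameter $\eta$ below this number. $\square$

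## 5. Conclusion

The single-track theorem of Barah et al. (2019) is the case $c=1$ of a rounding theory for windows shorter than the travel time. On sections with $c\ge2$ tracks, $2c-1$ tracks give a timetable in polynomial time, and one fewer is NP-hard. Further tracks reduce the loss at a rate that is optimal under the Unique Games Conjecture. With $r$ travel times per section, exactly $\kappa_r(c)$ tracks are needed in the worst case to recover the value of the relaxation. The upper bounds extend to long windows through the existing extended formulation, with no further binary variables. All of these are worst-case results, and we have not tested how many extra tracks the rounding uses on operational data.
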